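# The maximal order of Newton's methods built from symmetric means

Claude

*Autonomous unpublished manuscript*

## Abstract

The power mean Newton's methods converge cubically to simple roots. This work determines how much can be gained by combining Newton-type steps with unweighted means of points or of derivative values in any fixed finite sequence. The number of derivative values is unrestricted. With one function value and differentiable symmetric means of $m$ arguments, the maximal order is the least prime not dividing $m$. In particular it is 3 for means of two arguments. With $r\ge2$ function values and power means whose exponents lie in a subring $E$ of the reals, the maximal order is $q^r$, where $q$ is the least prime that neither divides $m$ nor is invertible in $E$. If there is no such prime, two function values suffice for arbitrarily high order.

*Keywords:* Variants of Newton's method; Power mean; Simple roots; Maximal order; Reduction modulo a prime

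## 1. Introduction

A simple root of a scalar equation $f(x)=0$ is usually computed by the classical Newton's (CN) method, whose step
$$z=x-\frac{f(x)}{f'(x)}\tag{1}$$
has order 2. Weerakoon and Fernando [1] and Özban [2] obtained order 3 by replacing $f'(x)$ with the arithmetic or harmonic mean of $f'(x)$ and $f'(z)$. Zhou [3] extended this to all power means, and suggested trying power means of the points $x$ and $z$ as well. Order 3 was found again for the Stolarsky and Gini means [4], in a general treatment of mean-based variants [5], and for quadrature rules applied between $x$ and $z$ [6].

This recurring order is not caused by a lack of information. Jarratt [7] reached order 4 with one value of $f$ and two of $f'$. Brent [8] and Graça and Lima [9] reached arbitrarily high orders with one value of $f$ and more values of $f'$. The Kung–Traub bound, recently proved by Colbrook [10], also grows with the number of derivative values. One might therefore expect that nesting sufficiently many means would raise the order.

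We show that the answer depends on divisibility. With one function value, no fixed finite combination of Newton-type steps and differentiable symmetric means of two arguments has order above 3. With $r$ function values and two-argument power means with integer exponents, nothing has higher order than $r$ steps of Zhou's method. Other exponents can do better, although each alone gives only a cubic method in [3]. For instance, if the exponents may have powers of 3 as denominators, the maximal orders for $r=1,2,3,\ldots$ become $3,25,125,\ldots$. The papers [1–6] treat formulas of a prescribed shape, and we know of no earlier bound for arbitrary combinations of means.

Section 2 fixes the terminology and Section 3 defines the class of methods. Section 4 proves the bounds and shows that they are attained. Section 5 lists maximal orders and some exact error constants.

## 2. Fundamental concepts

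Throughout, $\beta$ is a simple zero of a real analytic function $f$, and
$$e=x-\beta,\qquad c_j=\frac{f^{(j)}(\beta)}{j!\,f'(\beta)}.$$

**Definition 1.** A method $x_{n+1}=\Phi(x_n)$ has *order at least* $N$ if $\Phi(x)-\beta=O(|e|^N)$ as $e\to0$, for every such $f$ with $\beta>0$.

The condition $\beta>0$ ensures that means of points are defined. The methods constructed below take only arithmetic means of points, and they have the stated order at every real simple zero.

**Definition 2.** A *symmetric mean* of $k$ arguments is a differentiable function $M:(0,\infty)^k\to(0,\infty)$ that is invariant under permutations and satisfies $M(a,\ldots,a)=a$. If all the arguments are negative, we put $M(a_1,\ldots,a_k)=-M(-a_1,\ldots,-a_k)$.

On the diagonal the partial derivatives of $M$ are equal and have sum 1. Hence
$$M(a+h_1,\ldots,a+h_k)=a+\frac{h_1+\cdots+h_k}{k}+o(\max|h_i|).\tag{2}$$
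The main examples are the *power means* (see [11])
$$M_\alpha(a_1,\ldots,a_k)=\Big(\frac{a_1^\alpha+\cdots+a_k^\alpha}{k}\Big)^{1/\alpha},\qquad M_0(a_1,\ldots,a_k)=(a_1\cdots a_k)^{1/k}.$$

We write $\mathbb Z[1/t]$ for the rationals whose denominators divide a power of $t$, and $\mathbb Z_{(p)}$ for those whose denominators are prime to $p$. Subrings of $\mathbb R$ are assumed to contain 1.

## 3. Description of the methods

With $z$ as in (1), the power mean Newton's (PN) method of [3] is
$$\Phi(x)=x-\frac{f(x)}{M_\alpha(f'(x),f'(z))}.\tag{3}$$
Taking a mean of the points instead, as suggested at the end of [3], gives
$$\Phi(x)=x-\frac{f(x)}{f'(M_\alpha(x,z))}.\tag{4}$$
We allow the operations in these formulas to be combined freely.

**Definition 3.** Let $m\ge2$ be an integer. A *mean Newton's (MN) method of type $m$* is a fixed finite list of *points* and *slopes*. The first entry is the point $x$ and the last is the point $\Phi(x)$. Each entry after the first is formed from earlier points $y,y_i$ and earlier slopes $s,s_i$ as

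- (i) the slope $f'(y)$;
- (ii) the slope $M(s_1,\ldots,s_k)$;
- (iii) the point $M(y_1,\ldots,y_k)$; or
- (iv) the point $y-f(y)/s$.

Here $M$ is a symmetric mean, which may differ from entry to entry, and $k$ divides a power of $m$. Arguments may be repeated. The method *uses $r$ function values* if at most $r$ entries serve as $y$ in (iv). It *has exponents in $E$* if all its means are power means $M_\alpha$ with $\alpha\in E$.

Methods (3) and (4), and their analogues for other symmetric means, are of type 2 and use one function value. Any $r$ consecutive steps of them form an MN method of type 2 with $r$ function values. The methods constructed in Section 4 need only means of exactly $m$ arguments.

## 4. Convergence analysis

The first bound extends the elementary fact that a quadrature rule with dyadic nodes and weights cannot produce $\int_0^1\tau^2\,d\tau=1/3$.

**Theorem 4.** *Let $p$ be a prime not dividing $m$, and let $f(x)=e-e^p$ with $\beta>0$. For every MN method of type $m$ with one function value, $\Phi(x)$ has one of the forms*
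$$\beta+\theta e+o(e)\quad(\theta\in\mathbb Z_{(p)},\ \theta>0),\qquad\qquad\beta+be^p+o(e^p)\quad(b\in1+p\mathbb Z_{(p)}).\tag{5}$$
*In particular, its order is at most $p$.*

**Proof.** We show by induction along the list that every point has one of the forms (5), and that every slope has the form
$$1-pa\,e^{p-1}+o(e^{p-1}),\qquad a\in\mathbb Z_{(p)}.\tag{6}$$
Assign $\theta=0$ to points of the second form. The point $x$ has $\theta=1$.

Operation (i) gives (6) with $a=\theta^{p-1}$. By (2), operation (ii) averages $k$ values of $a$, and the average lies in $\mathbb Z_{(p)}$ because $p\nmid k$.

Similarly, operation (iii) averages the values of $\theta$. If this average is zero, all the arguments have the second form. Then (2) shows that the result has the second form, with the average of their values of $b$. This average lies in $1+p\mathbb Z_{(p)}$.

Every point formed before the first use of (iv) equals $x$, so the single function value is $f(x)$. Operation (iv) therefore gives
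$$\beta+e-(e-e^p)\big(1+pa\,e^{p-1}+o(e^{p-1})\big)=\beta+(1-pa)e^p+o(e^p).$$
This completes the induction. The bound follows since $0\notin1+p\mathbb Z_{(p)}$. □

With several function values, the nonlinear terms of the means matter. We control them by reducing the whole computation modulo a prime, where a Newton-type step becomes the Frobenius map.

**Theorem 5.** *Let $E$ be a subring of $\mathbb R$, and let $q$ be a prime with $q\nmid m$ and $1/q\notin E$. Let $f(x)=e-e^q$ with $\beta=q^{-2}$. For every MN method of type $m$ with exponents in $E$ and $r$ function values, at least one of $e,e^q,\ldots,e^{q^r}$ has a nonzero coefficient in the Taylor series of $\Phi(x)-\beta$. In particular, its order is at most $q^r$.*

**Proof.** Let $B$ be the ring of all $a/k$ with $a\in E$, $k\in\mathbb Z$ and $q\nmid k$. The prime $q$ is not invertible in $B$. Otherwise $k/q\in E$ for some $k$ prime to $q$, and Bézout's identity would give $1/q\in E$. Hence $B/qB$ is a nonzero ring containing the field $\mathbb F_q$.

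For $\alpha\in E$ put
$$\varphi(a)=\frac{(1+qa)^\alpha-1}{\alpha q}=a+\sum_{j\ge2}(\alpha-1)\cdots(\alpha-j+1)\frac{q^{j-1}}{j!}a^j,$$
where the quotient means $q^{-1}\log(1+qa)$ if $\alpha=0$. The exponent of $q$ in $j!$ is at most $j-1$, so $\varphi$ has coefficients in $B$. Its linear coefficient is 1, so the inverse series $\varphi^{-1}$ also has coefficients in $B$. For $q\nmid k$ we obtain
$$M_\alpha(1+qa_1,\ldots,1+qa_k)=1+q\,\psi(a_1,\ldots,a_k),\qquad\psi\in B[[a_1,\ldots,a_k]],\tag{7}$$
where $\psi=\varphi^{-1}\big(\frac1k\sum\varphi(a_i)\big)$. The series $\psi$ has no constant term, and its linear part is $\frac1k\sum a_i$.

We claim that every slope lies in $1+qeB[[e]]$, and that every point is $\beta+\eta$ with $\eta\in eB[[e]]$ and
$$\eta\equiv\sum_{j=0}^{\nu}\lambda_je^{q^j}\pmod{qB[[e]]},\qquad\lambda_j\in\mathbb F_q,\qquad\sum_j\lambda_j=1.\tag{8}$$
Here $\nu$ is the number of function values used up to and including that entry. The claim holds for $x$, with $\nu=0$.

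Operation (i) gives $1-q\eta^{q-1}$, and operation (ii) preserves the form of the slopes by (7).

For (iii), write $\beta+\eta_i=\beta(1+q\cdot q\eta_i)$. By homogeneity and (7), the mean is $\beta+\eta$ with
$$\eta=q^{-1}\psi(q\eta_1,\ldots,q\eta_k)\equiv\frac{\eta_1+\cdots+\eta_k}{k}\pmod{qB[[e]]}.$$
Thus (8) is preserved.

For (iv), we have $1/s\in1+qeB[[e]]$, so the new error is
$$\eta-\frac{\eta-\eta^q}{s}\equiv\eta^q\equiv\sum_{j=0}^{\nu}\lambda_je^{q^{j+1}}\pmod{qB[[e]]}.$$
The count $\nu$ belonging to the entry $y=\beta+\eta$ did not include the function value at that entry. So at least $\nu+1$ values have now been used, and the claim follows.

For $\Phi(x)$ we have $\nu\le r$, and some $\lambda_j$ in (8) is nonzero. The real coefficient of $e^{q^j}$ is then nonzero too. □

The next theorem attains these bounds. We first build a method that has the desired order modulo a suitable integer. Its remaining error is then cancelled exactly by averaging with points that need no function value other than $f(x)$.

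**Theorem 6.** *Let $\rho$ be a prime, and let $t$ be the product of the primes less than $\rho$ that do not divide $m$. Let $r\ge1$, and suppose that $t=1$ or $r\ge2$. Then there is an MN method of type $m$, with exponents in $\mathbb Z[1/t]$ and $r$ function values, whose order is at least $\rho^r$. All its means of points are arithmetic. If $t=1$, no other means are needed.*

**Proof.** Put $N=\rho^r$, $L=N-2$ and $R=\mathbb Z[1/m]$. If $N=2$, take (1). So assume $L\ge1$.

Call a convex combination with weights in $R$ an *$R$-average*. Its weights have a common denominator $m^k$, so it can be computed by nested arithmetic means of $m$ arguments.

*Step 1: Error expansions.* Give the variable $u_j$ the grade $j$. Let $\mathcal A$ be the finite-dimensional algebra obtained from $\mathbb R[u_1,\ldots,u_L]$ by setting all monomials of grade above $L$ to zero. Let $I$ be the ideal generated by the $u_j$, so that $I^{L+1}=0$, and put $I^0=\mathcal A$. Write $I_R$ and $I_R^2$ for the elements of $I$ and $I^2$ with coefficients in $R$.

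Substitute $u_j=c_{j+1}e^j$. We say that a point has *symbol* $P\in\mathcal A$ if it equals $\beta+eP+O(e^N)$ for every $f$. A slope has symbol $S\in1+I$ if it equals $f'(\beta)S+O(e^{N-1})$. The point $x$ has symbol 1, and we must produce a point with symbol 0.

Define
$$F(P)=P+\sum_{j=1}^Lu_jP^{j+1},\qquad F'(P)=1+\sum_{j=1}^L(j+1)u_jP^j,\qquad G(P)=1-\frac{F(1)}{F'(P)}.$$
If $y$ has symbol $P$, then by Taylor's formula $f'(y)$ has symbol $F'(P)$, and $x-f(x)/f'(y)$ has symbol $G(P)\in I$. Expanding the denominator in a finite geometric series shows that $G$ is a polynomial in $P$ and the $u_j$ with integer coefficients. Since
$$G(P)-G(Q)=\frac{F(1)\,(F'(P)-F'(Q))}{F'(P)F'(Q)},$$
we have, over any commutative ring of coefficients,
$$P-Q\in I^k\quad\Longrightarrow\quad G(P)-G(Q)\in I^{k+1}\qquad(k\ge0).\tag{9}$$

Let $\mathcal P$ be the smallest subset of $\mathcal A$ that contains 1 and is closed under $G$ and $R$-averages. Let $\mathcal Z\subset\mathcal P\cap I_R$ consist of the $R$-averages of elements $G(P)$ with $P\in\mathcal P$. Every element of $\mathcal P$ is the symbol of a point computed from the single function value $f(x)$, with no means except arithmetic means of points. The closures $\overline{\mathcal P}$ and $\overline{\mathcal Z}$ are convex, and $G(\overline{\mathcal P})\subset\overline{\mathcal Z}\subset\overline{\mathcal P}$.

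*Step 2: The path to the root.* We use the inverse-function form of the integral identity underlying [1,6,9]. The equation $F(X)=\tau F(1)$ can be written as
$$X=\tau F(1)-\sum_ju_jX^{j+1}.$$
It determines a unique $X=X(\tau)\in\mathcal A$, grade by grade. The part of grade 0 is $\tau$. By induction, the part of grade $k$ is a polynomial in $\tau$ and the $u_j$ with integer coefficients, of degree at most $k+1$ in $\tau$. Uniqueness gives $X(0)=0$ and $X(1)=1$.

Differentiating $F(X(\tau))=\tau F(1)$ gives $G(X(\tau))=1-X'(\tau)$. Therefore
$$X(\tau)=\tau+\int_\tau^1G(X(\sigma))\,d\sigma,\tag{10}$$
and the part of grade $k$ of the integrand has degree at most $k$ in $\sigma$. The Gauss rule with $L$ nodes is thus exact. For $0\le\tau<1$ it gives
$$X(\tau)=\tau\cdot1+\sum_{i=1}^Lw_i\,G(X(\sigma_i)),\qquad w_i>0,\qquad\tau+\sum_iw_i=1,\tag{11}$$
with distinct nodes $\sigma_i\in(\tau,1)$.

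Suppose that every $X(\sigma)$ with $0\le\sigma<1$ is congruent modulo $I^k$ to an element of $\overline{\mathcal P}$. This is trivial for $k=0$. By (9), (11) and convexity, the same then holds modulo $I^{k+1}$. On reaching $k=L+1$, we conclude that $X(\tau)\in\overline{\mathcal P}$ for $0\le\tau<1$. Also $0=X(0)\in\overline{\mathcal Z}$, by (11).

*Step 3: The set $\overline{\mathcal Z}$ contains a neighbourhood of 0 in $I$.* For $0<\tau<1$, let $T_\tau$ be the set of velocities $\gamma'(0)$ of smooth curves $\gamma:(-\varepsilon,\varepsilon)\to\overline{\mathcal P}$ with $\gamma(0)=X(\tau)$. Define $T_0\subset I$ in the same way, using curves in $\overline{\mathcal Z}$ through 0. Curves can be reparametrized and averaged, so these sets are linear spaces.

Let $0\le\tau<1$. Replacing one $X(\sigma_i)$ in (11) by a curve through it shows that
$$g_iT_{\sigma_i}\subset T_\tau,\qquad\text{where}\quad g_i=G'(X(\sigma_i))\equiv\sum_{j=1}^Lj(j+1)\sigma_i^{\,j-1}u_j\pmod{I^2}.$$
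By the Vandermonde determinant, the $g_i$ span $I/I^2$. Since $I$ is nilpotent, they generate $I$ as an ideal.

Now suppose that $T_\sigma+I^k=\mathcal A$ for all $\sigma\in(0,1)$, which is trivial for $k=0$. Then
$$I=\sum_ig_i\mathcal A\subset T_\tau+I^{k+1}\qquad(0\le\tau<1).\tag{12}$$
For $\tau>0$, the space $T_\tau$ also contains $X'(\tau)\in1+I$, so $T_\tau+I^{k+1}=\mathcal A$. By induction, (12) holds for all $k$, and hence $T_0=I$.

If 0 were a boundary point of the convex set $\overline{\mathcal Z}$ in $I$, some nonzero linear functional on $I$ would be nonnegative on $\overline{\mathcal Z}$. It would vanish on $T_0=I$, which is impossible.

Take a small simplex around 0 and move its vertices slightly so that they lie in $\mathcal Z$. This gives a finite set $\mathcal V\subset\mathcal Z$ whose convex hull contains a neighbourhood of 0 in $I$.

*Step 4: The available corrections.* An element $Z=\sum w_iG(P_i)$ of $\mathcal Z$ equals $1-F(1)/S$, where $1/S=\sum w_i/F'(P_i)$. This $S$ is the symbol of a nested harmonic mean of slopes. Let $\mathcal S$ be the set of these symbols $S$. Let $\mathcal Z_t$ consist of the elements
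$$Z_\alpha=1-\frac{F(1)}{M_\alpha(S,\tilde S,\ldots,\tilde S)},\qquad S,\tilde S\in\mathcal S,\quad\alpha\in\mathbb Z[1/t],$$
where the mean has $m$ arguments and is evaluated by its Taylor series at $(1,\ldots,1)$. Then $\mathcal Z\subset\mathcal Z_t\subset I$. The elements of $\mathcal Z_t$ have rational coefficients, and they are symbols of points that use only the function value $f(x)$.

For $\mathcal Y\subset I$, let $V(\mathcal Y)$ be the $R$-module of finite sums $\sum a_iY_i$ with $Y_i\in\mathcal Y$, $a_i\in R$ and $\sum a_i=0$. We claim that there is an integer $D\ge1$ such that
$$D\,I_R\subset V(\mathcal Z),\qquad\qquad D\,t^{-k}I_R^2\subset V(\mathcal Z_t)\quad\text{for all }k\ge0.\tag{13}$$

The differences of elements of $\mathcal V$ span $I$ and have rational coefficients. So every monomial in $I$ has a positive integer multiple in $V(\mathcal Z)$. There are finitely many monomials, and the first inclusion follows.

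For the second, put $U=\log S$, $\tilde U=\log\tilde S$ and $C=(U+(m-1)\tilde U)/m$. Then
$$\log M_\alpha(S,\tilde S,\ldots,\tilde S)=\frac1\alpha\log\frac{\exp(\alpha U)+(m-1)\exp(\alpha\tilde U)}{m}=C+\frac{m-1}{2m^2}\,\alpha\,(U-\tilde U)^2+\cdots,$$
and the coefficient of $\alpha^j$ lies in $I^{j+1}$. Hence $Z_\alpha$ is a polynomial in $\alpha$ of degree at most $L$. Its derivative at $\alpha=0$ is
$$W(U,\tilde U)=\frac{m-1}{2m^2}\,F(1)\exp(-C)\,(U-\tilde U)^2\in I^2.$$
Let $\Delta$ be the forward difference in $\alpha$ with step $t^{-k}$. Newton's interpolation formula gives
$$t^{-k}W=\sum_{j=1}^L\frac{(-1)^{j-1}}{j}\,\Delta^jZ_\alpha\Big|_{\alpha=0}.$$
Thus $L!\,t^{-k}W\in V(\mathcal Z_t)$ for every $k\ge0$.

These elements $W$ span $I^2$. To see this, suppose that a linear functional on $I^2$ vanishes on all of them. The map $Z\mapsto\log(F(1)/(1-Z))$ is a homeomorphism of $I$. By Step 3, the closure of $\log\mathcal S$ therefore has nonempty interior. Since $W$ is a polynomial map, the functional vanishes on $W(U,\tilde U)$ for all $U,\tilde U\in I$. Now $C$ and $U-\tilde U$ can be prescribed independently. Choosing $C=\log F(1)$ shows that the functional vanishes on the square of every element of $I$. These squares span $I^2$, so the functional is zero.

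The elements $W$ have rational coefficients. Hence every monomial in $I^2$ has a positive integer multiple that is an integer combination of them. This proves the second inclusion with a constant independent of $k$. A common multiple of the two constants serves as $D$.

*Step 5: Order $\rho$ modulo an integer.* Let $H$ be the largest divisor of $D$ that is prime to $mt$. Then $D/H$ divides a power of $mt$, so
$$HR\subset D\,t^{-k}R\quad\text{for some }k.\tag{14}$$
Every prime less than $\rho$ divides $mt$, so $H$ is prime to $(\rho-1)!$. Put $d=\rho-2$. We construct $Z^*\in\mathcal Z$ whose coefficients of grade at most $d$ all lie in $HR$.

Let $\ell_0,\ldots,\ell_d$ be the Lagrange polynomials for the nodes $0,\ldots,d$, and put $a_{ij}=\int_i^1\ell_j(\sigma)\,d\sigma$. The denominators of the $a_{ij}$ contain only primes less than $\rho$. By (10), apart from terms of grade above $d$,
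$$X(i)=i+\sum_{j=0}^da_{ij}\,G(X(j)),\qquad i=0,\ldots,d.\tag{15}$$

Each row $(i,a_{i0},\ldots,a_{id})$ has sum 1 and can be reduced modulo $H$. Choose a power $\mu$ of $m$ with $\mu\equiv1\pmod H$ and $\mu\ge(d+1)H$. Replace each of the first $d+1$ entries of the row by its residue in $\{0,\ldots,H-1\}$ divided by $\mu$, and choose the last entry so that the sum is 1. The new row $(b_i,b_{i0},\ldots,b_{id})$ consists of nonnegative elements of $R$ and is congruent to the old row modulo $H$. Moreover $b_0=0$.

Now perform the Picard iteration
$$P_i^{(0)}=1,\qquad P_i^{(k+1)}=b_i+\sum_{j=0}^db_{ij}\,G(P_j^{(k)}).$$
All the iterates lie in $\mathcal P$, and $Z^*=P_0^{(d+1)}$ lies in $\mathcal Z$. Reduce the coefficients modulo $H$ and discard the terms of grade above $d$. In this quotient ring, (9) and (15) give $P_i^{(k)}-X(i)\in I^k$ by induction on $k$. Since $I^{d+1}=0$ there and $X(0)=0$, the element $Z^*$ has the required property.

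*Step 6: Exact cancellation.* Apply the method with symbol $Z^*$ a total of $r$ times. This uses $r$ function values, one of which is $f(x)$. The successive points have the symbols
$$Y_1=Z^*,\qquad Y_{k+1}=Y_k\cdot Z^*(u_1Y_k,\,u_2Y_k^2,\,\ldots,\,u_LY_k^L).\tag{16}$$

Modulo $H$, every term of $Y_k$ has grade at least $\rho^k-1$. For $k=1$ this is Step 5. If it holds for $k$, then every term of $u_jY_k^j$ has grade at least $j\rho^k$ modulo $H$. By (16), every term of $Y_{k+1}$ then has grade at least
$$\rho^k-1+(\rho-1)\rho^k=\rho^{k+1}-1.$$
Since $\rho^r-1>L$, the symbol $Y=Y_r$ lies in $HI_R$.

If $t=1$, then (13) and (14) give $Y\in V(\mathcal Z)$. If $r\ge2$, both factors in (16) lie in $I$, so $Y\in HI_R^2$, and (13) and (14) give $Y\in V(\mathcal Z_t)$. This is the only place where a second function value is needed. In either case,
$$Y=\sum_{i=1}^Ka_iQ_i,\qquad a_i\in R,\qquad\sum_ia_i=0,$$
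with $Q_i\in\mathcal Z_t$, and with $Q_i\in\mathcal Z$ if $t=1$. By adding terms with $a_i=0$, we may assume that the $Q_i$ include all of $\mathcal V$.

It remains to make the weights positive. We use a density argument familiar from dyadic linear programming [12]. Consider the linear system, with rational coefficients,
$$w_0Y+\sum_{i=1}^Kw_iQ_i=0,\qquad w_0+\sum_{i=1}^Kw_i=1.\tag{17}$$
It has the solution $(1,-a_1,\ldots,-a_K)\in R^{K+1}$. The solutions of the homogeneous system have a basis of integer vectors, and $R$ is dense in $\mathbb R$. Therefore the solutions in $R^{K+1}$ are dense among the real solutions.

For small $\varepsilon>0$, the element $-\varepsilon(Y+\sum Q_i)$ is a convex combination of elements of $\mathcal V$. Moving all terms to one side and normalizing gives a real solution of (17) whose entries are all positive. Hence there is such a solution in $R^{K+1}$.

The corresponding $R$-average of points has symbol 0 and needs no further function value. It defines the required method. □

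**Corollary 7.** *Let $p$ be the least prime not dividing $m$, and let $E$ be a subring of $\mathbb R$.*

*(a) The maximal order of MN methods of type $m$ with one function value is $p$. It is attained with arithmetic means alone.*

*(b) For $r\ge2$, the maximal order of MN methods of type $m$ with exponents in $E$ and $r$ function values is $q^r$, where $q$ is the least prime with $q\nmid m$ and $1/q\notin E$. If no such prime exists, the orders are unbounded already for $r=2$.*

**Proof.** The upper bounds are Theorems 4 and 5. For (a), apply Theorem 6 with $\rho=p$, so that $t=1$. For (b), apply it with $\rho=q$, or with an arbitrarily large prime $\rho$ if $q$ does not exist. In both cases $\mathbb Z[1/t]\subset E$. □

## 5. Numerical results

The numbers in this section are exact and do not come from floating-point experiments. Table 1 evaluates Corollary 7 in several cases.

**Table 1.** Maximal order of MN methods of type $m$ with exponents in $E$ and $r$ function values

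| $m$ | $E$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| 2 | $\mathbb Z$ | 3 | 9 | 27 |
| 2 | $\mathbb Z[1/10]$ | 3 | 9 | 27 |
| 2 | $\mathbb Z[1/3]$ | 3 | 25 | 125 |
| 2 | $\mathbb Z[1/15]$ | 3 | 49 | 343 |
| 2 | $\mathbb Q$ | 3 | unbounded | unbounded |
| 3 | $\mathbb Z$ | 2 | 4 | 8 |
| 3 | $\mathbb Z[1/2]$ | 2 | 25 | 125 |
| 6 | $\mathbb Z$ | 5 | 25 | 125 |

The first row contains all the exponents tested in [3], and the second contains all terminating decimals. In both rows, $r$ steps of the PN method already have maximal order.

The following examples illustrate Theorem 4.

(a) For $f(x)=e-e^3$, the slopes used in (1), (3) and (4) have $a=1,\frac12,\frac14$ in (6). The error constants are therefore $b=-2,-\frac12,\frac14$, whatever the exponent. Each lies in $1+3\mathbb Z_{(3)}$. The second agrees with the constant $\frac12((1+\alpha)c_2^2+c_3)$ found in [3].

(b) A single mean of three arguments removes the cubic barrier, because it produces Jarratt's point $y=(x+z+z)/3$ from [7]. Taylor expansion gives
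$$s=M_\alpha\big(f'(x),f'(y),f'(y),f'(y)\big)=f'(\beta)\Big(1+c_2e+\Big(c_3+\frac{\alpha+5}{6}c_2^2\Big)e^2+O(e^3)\Big).$$
Hence
$$x-\frac{f(x)}{s}-\beta=\frac{\alpha+5}{6}\,c_2^2e^3+O(e^4),$$
and $\alpha=-5$ gives a Jarratt-type method of order 4.

(c) Put $g(y)=x-f(x)/f'(y)$ and
$$z_1=g(x),\quad z_2=g\Big(\frac{x+z_1}{2}\Big),\quad z_3=g\Big(\frac{x+z_2}{2}\Big),\quad z_4=g(z_3),\quad\Phi(x)=\frac{z_1+2z_2+2z_3+z_4}{6}.$$
This is one classical Runge–Kutta step of length $-f(x)$ for the equation $y'=1/f'(y)$, so its error is $O(e^5)$. It is an MN method of type 6 with one function value, and it has the maximal order for that class. For $f(x)=e-e^5$, its error constant is
$$1-5\Big(\frac16+\frac46\cdot\frac1{16}\Big)=-\frac1{24}\in1+5\mathbb Z_{(5)}.$$

## 6. Conclusion

With one function value, the cubic convergence of the power mean Newton's methods cannot be improved by any fixed finite combination of Newton-type steps and differentiable symmetric means of two arguments. With more function values and power means whose exponents range over a ring, the maximal order has been found exactly. It depends only on which primes divide the number of arguments and which are invertible in that ring.

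Theorem 6 is an existence result. Its methods may use very many derivative values, and no claim is made about their efficiency. The least number of derivative values needed remains to be found. So does the maximal order when only a finite set of exponents, such as $\{1,1/3\}$, is available.
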